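# Warm-Started Gibbs Sampling Can Need Exponentially Many Sweeps in Collaborative Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative Thompson Sampling has Bayesian regret $\tilde O(\sqrt T)$ when every round uses an exact posterior draw. Scalable implementations instead alternate between updating the users and updating the shared reward parameters. We ask how many such sweeps preserve the guarantee. We study the cluster model with Bernoulli rewards, uniform arrivals and the correct uniform prior. Both conditional updates are exact, and each round starts from the previous round's state. With at least four clusters, at least four slots and an even number of users at least twice the number of clusters, every fixed polynomial schedule of sweeps has linear Bayesian regret. With seven clusters, seven slots and sufficiently many users, regret remains linear with $O(e^{\kappa t})$ sweeps in round $t$, for some $\kappa>0$. This is sharp up to the base of the exponential, since $17^t$ sweeps restore the $\tilde O(\sqrt T)$ rate.

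## 1 Introduction

A mobile health program that phones its beneficiaries must learn when each of them is likely to answer. Each beneficiary supplies little data, so it pays to pool those with similar habits. Dasgupta et al. [1] do this with Thompson Sampling (TS) over a factored matrix of pick-up rates, and report substantial savings on data from a maternal health program.

Their theory and their implementation make different assumptions. The $\tilde O(\sqrt T)$ regret bound is for the cluster model and needs an exact posterior draw in every round. The scalable algorithm alternates between two blocks of parameters, using the fact that users are independent given the shared block. The natural next step is to extend the bound to an alternating sampler with a reasonable number of sweeps.

We show that this extension fails for the warm-started sampler, even with the correct prior and exact conditional updates. The reason is that the sampler chooses its own data. A wrong clustering sends identical users to different slots, and their different call records then support that clustering.

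Our contributions, in the setting of Section 3, are as follows.

- **Polynomial schedules fail.** With $C\ge4$ clusters, $M\ge4$ slots and an even number $N\ge2C$ of users, every fixed polynomial schedule has linear Bayesian regret (Theorem 1).
- **Exponential schedules with a small rate fail.** For $C=M=7$ and large $N$, regret is linear even with $O(e^{\kappa t})$ sweeps in round $t$ (Theorem 2). This is the main result. Its construction uses one user who circulates among the wrong clusters forever and keeps all their estimates concentrated.
- **Exponential schedules with a large rate succeed.** For all $N,M,C$, a schedule of $17^t$ sweeps gives regret $\tilde O(\sqrt T)$ (Theorem 3).

These statements hold for fixed $N,M,C$ as $T$ grows. The constants in the lower bounds are very small and depend on the schedule.

## 2 Related Work

**Collaborative Bandits.** The cluster model is studied in [2, 3], and Lu and Zhang [4] attain the minimax rate $\tilde O(\sqrt{C(N+M)T})$ by elimination. The TS analysis in [1] goes through an Eluder dimension bound of $(2M+N)C$, which we do not use. That bound fails for fixed $C\ge2$ and large $N,M$: a matrix with one nonzero entry has two distinct rows, so all $NM$ pairs form an independent sequence. The $\sqrt T$ rate for exact TS still follows from Russo and Van Roy [5].

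**Approximate Thompson Sampling.** The closest earlier lower bound is by Phan et al. [6], who show that an approximate posterior with constant $\alpha$-divergence error can cause linear regret. Mazumdar et al. [7] give a related example, and prove logarithmic regret for Langevin samplers under strong log-concavity. Mode trapping of a Laplace approximation, for a specially shaped mean function, appears in [8]. The failures in [9] use a mismatched prior or noise model. Here the model is correct, the prior is uniform, and the sampler is a standard chain whose stationary law is the exact posterior.

**Slow Mixing and Self-Confirming Beliefs.** Tosh and Dasgupta [10] prove lower bounds for Gibbs sampling of Gaussian mixtures on fixed data sets. A regret bound must also show that the algorithm keeps producing such data. Beliefs sustained by the data they induce are the subject of Berk–Nash equilibrium [11]. Our circulating user is in the spirit of the learning cycles of Shapley [12] and Nyarko [13].

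## 3 Preliminaries

**Problem Formulation.** There are $N$ users, $M$ slots and $C$ clusters. Under the prior, the labels $c^*(u)$ are uniform, the entries of $V^*\in[0,1]^{C\times M}$ are uniform, and all are independent. We call the rows of $V^*$ *types*, and put $\Theta_{ua}=V^*_{c^*(u),a}$.

In round $t$, an independent uniform user $u_t$ is called in a slot $a_t$ and answers with probability $\Theta_{u_ta_t}$. The Bayesian regret is
$$R(T)=\sum_{t=1}^T\mathbb E\Big[\max_a\Theta_{u_ta}-\Theta_{u_ta_t}\Big].$$

**Thompson Sampling with Alternating Updates.** The following is the exact-conditional counterpart, for the cluster model, of the alternating sampler in [1].

> **Algorithm 1.** Input: a schedule of positive integers $k_1,k_2,\dots$ and any fixed initial labeling $c$. In round $t$:
>
> 1. Repeat the following *sweep* $k_t$ times.
>    - Draw each $V_{ja}$ independently from its Beta posterior, pooling all past calls in slot $a$ to users currently labeled $j$.
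>    - Draw each $c(u)$ independently, choosing $j$ with probability proportional to the likelihood of $u$'s past calls under row $V_j$.
> 2. Observe $u_t$ and call in slot $\arg\max_aV_{c(u_t),a}$.
> 3. Record the outcome and keep $c$ for the next round.

## 4 Proposed Construction

### 4.1 Values and Costs

We write a pick-up probability as $\frac12+\sigma y$, with $\sigma$ small, and call $y$ its *value*. Suppose all values are bounded in absolute value by $Y\le1/(4\sigma)$. Let a user have $n_a$ calls and $n_a(\frac12+\sigma y_a)+e_a$ answers in slot $a$.

Expanding the Bernoulli divergence, the user's negative log-likelihood under a row of values $z$ is, up to a term free of $z$,
$$2\sigma^2\big(1+O(\sigma^2Y^2)\big)\sum_an_a(y_a-z_a)^2+O\Big(\sum_a|e_a|\Big).\tag{1}$$
We call $\sum_an_a(y_a-z_a)^2$ the *cost* of $z$ to that user.

### 4.2 A Self-Confirming Clustering

Fix the following numbers, where $m_j=p_j+q_j$.

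| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $p_j$ | 0 | 1 | 0 | 1 | 0 | 1 |
| $q_j$ | 0 | 0 | 3 | 3 | 8 | 8 |
| $m_j$ | 0 | 1 | 3 | 4 | 8 | 9 |
| $g_j$ | 0 | 1 | 2 | 3 | 7 | 8 |

For small $\Delta>0$, give five types $P_0,P_1,Q_0,Q_3,Q_8$ these values in slots $a=1,\dots,6$:
$$P_p(a)=2p+(q_a-p_a)+2\Delta\mathbf 1\{p=p_a\},\qquad Q_q(a)=2q-(q_a-p_a)+2\Delta\mathbf 1\{q=q_a\}.$$

*Group* $j$ consists of equally many users of types $P_{p_j}$ and $Q_{q_j}$, called its *hosts*. In the wrong clustering they all carry label $j$. Slot $j$ is the group's *main* slot, and the others are its *side* slots. Let $h_{ja}$ be the average value of its hosts in slot $a$. Then:

- Every host of group $j$ has value $h_{jj}=m_j+2\Delta$ in the main slot.
- In each side slot, $h_{ja}\in\{m_j,m_j+\Delta\}$.

So each group prefers its main slot, where its two types look identical. Every other group's average in that slot differs by at least $1-2\Delta$.

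### 4.3 Strengthening the Trap

Left alone, a group tries its side slots only logarithmically often, so those Beta draws concentrate only at a polynomial rate. To obtain an exponential rate, we add a slot $0$ and two more types. Let $x$ be a large constant.

- In slot $0$, the types $P_0,P_1,Q_0,Q_3,Q_8$ have value $-1-4s\sqrt x$ with $s=0,1,0,2,7$, respectively. Thus $h_{j0}=-1-2g_j\sqrt x$.
- A new group $0$ has hosts of one type, with value $m_0=x-1$ in its main slot $0$ and value $10$ elsewhere.
- One user, the *traveller*, has values $X_0=10$ and $X_a=x$ for $a\ge1$.

There are now seven types, seven groups and seven slots. In every side slot $a$ of every group $j$, we have $X_a>h_{jj}>h_{ja}$. When the traveller takes label $j$, its data can therefore lift the side slots above the main slot. The hosts then try those slots until all the pooled averages are close to $m_j$.

Let $v_a$ count the traveller's calls in slot $a$, and put $r=(v_1+\dots+v_6)/v_0$. After dividing by $v_0$, its current label $j$ then costs approximately
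$$I_j(r)=(10-m_j)^2+r(x-m_j)^2.$$
Any other label $i$ costs approximately
$$O_i(r)=(11+2g_i\sqrt x)^2+r(x-m_i)^2\quad(i\ge1),\qquad O_0(r)=(x-11)^2+r(x-10)^2.$$
The ratio $r$ rises under labels $1,\dots,6$ and falls under label $0$. The numbers are chosen so that the traveller cycles through $1,2,\dots,6,0,1,\dots$.

## 5 Theoretical Bounds

We begin with the simpler trap, which needs no traveller.

**Theorem 1.** *Let $C\ge4$, $M\ge4$, and let $N\ge2C$ be even. For every fixed schedule with $k_t=O(t^d)$ for some $d$, Algorithm 1 has $\liminf_{T\to\infty}R(T)/T>0$.*

*Proof Sketch.* While the labels are unchanged, each group runs ordinary TS with gaps of order $\sigma\Delta$. This forces enough exploration that a sweep changes a label with probability $t^{-\Omega(1/\Delta^2)}$. For small $\Delta$, these probabilities are summable over all sweeps. Appendix A.2 gives the proof.

**Theorem 2.** *Let $C=M=7$. There is an $N_0$ such that, for each $N\ge N_0$, some $\kappa>0$ has the following property. For every $A\ge1$ there is $c_A>0$ such that, whenever $k_t\le Ae^{\kappa t}$ for all $t$, Algorithm 1 has*
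$$R(T)\ge c_AT\qquad\text{for all }T\ge1.$$

*Proof Sketch.* Each tour of the traveller multiplies the elapsed time by a bounded factor and replenishes every side slot of every group. All Beta posteriors therefore rest on $\Omega(t)$ observations, so a sweep departs from the intended dynamics with probability $e^{-\Omega(t)}$. Appendix A.3 gives the proof.

**Theorem 3.** *For all $N,M,C$, every schedule and $T\ge2$, Algorithm 1 has*
$$R(T)\le O\big(\sqrt{NMT\log T}\big)+\sum_{t=1}^T\epsilon_t,\qquad \epsilon_t=\exp\big(-2^{-CM}16^{-t}(k_t-1)\big).$$
*The sum is bounded in $T$ if $k_t\ge17^t$.*

*Proof.* In round $t$, the likelihood is at most $1$ everywhere and at least $4^{-t}$ when $V\in[\frac14,\frac34]^{C\times M}$. From any labeling, $V$ lands in this box with probability at least $2^{-CM}4^{-t}$. Each labeling is then drawn with probability at least $C^{-N}4^{-t}$.

A sweep thus contracts total variation between laws of labelings by the factor $1-2^{-CM}16^{-t}$. The posterior is stationary, so the law of the final pair $(V,c)$ is within $\epsilon_t$ of it.

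We now follow [5]. Let $U_t(a)$ and $L_t(a)$ be the empirical mean of the pair $(u_t,a)$ plus and minus $\sqrt{2\log T/n}$, clipped to $[0,1]$, where $n$ is its count. Use $[0,1]$ when $n=0$. All these intervals are valid except with probability $2NMT^{-3}$.

Given the history and $u_t$, the laws of $a_t$ and of the optimal slot $a_t^*$ are within $\epsilon_t$. Hence $\mathbb E\,U_t(a_t^*)\le\mathbb E\,U_t(a_t)+\epsilon_t$, and
$$R(T)\le\sum_t\mathbb E[U_t(a_t)-L_t(a_t)]+4NMT^{-2}+\sum_t\epsilon_t.$$
The widths sum to $O(NM+\sqrt{NMT\log T})$. Since also $R(T)\le T$, the $NM$ terms can be absorbed. ∎

**Remark.** For $C=M=7$ and $N\ge N_0$, the schedule $k_t=\lceil e^{\lambda t}\rceil$ has linear regret when $0\le\lambda\le\kappa$, and regret $\tilde O(\sqrt T)$ when $\lambda\ge\log17$. The obstruction belongs to the alternating sampler. Exact sampling needs only an enumeration of the $C^N$ labelings, whose number does not grow with $t$.

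## 6 Conclusion and Future Work

The $\sqrt T$ guarantee for collaborative TS does not extend in general to warm-started alternating Gibbs sampling under any fixed subexponential schedule.

Our lower bounds do not cover restarts, collapsed updates, or the Langevin updates on soft memberships used in the experiments of [1]. Since $c_A$ depends on $A$, they also do not cover budgets that grow with the horizon from the first round onward. These variants remain open, as does the smallest $C$ for which Theorem 2 holds.

## A Proof of Theoretical Results

### A.1 Basic Tools

**Lemma 1.** *Fix a finite history and a labeling. If $V^*\in[\frac14,\frac34]^{C\times M}$, Algorithm 1 produces that history and ends with that labeling with probability at least a positive constant independent of the instance and the schedule.*

*Proof.* From any labeling, the last sweep of a round has positive probability of producing any prescribed labeling and any prescribed slot for a given user. Take the minimum over the finitely many labelings. Each arrival has probability $1/N$, and each outcome has probability at least $1/4$. Multiply over the rounds. ∎

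**Lemma 2.** *Let $Z$ follow the Beta posterior of $n\ge256$ observations with mean $\hat p\in[\frac14,\frac34]$. For an absolute constant $K$ and $0\le s\le\frac1{16}$,*
$$\Pr(|Z-\hat p|\ge s)\le Ke^{-2ns^2},\qquad \Pr(Z\ge\hat p+s)\ge K^{-1}e^{-20ns^2}.$$

*Proof.* The density is proportional to $e^{-n\,\mathrm{kl}(\hat p,z)}$. The divergence is at least $2(z-\hat p)^2$, and at most $10(z-\hat p)^2$ when $|z-\hat p|\le\frac18$. So the normalizer is of order $n^{-1/2}$. Integrate the tails for the first bound, and integrate over $[\hat p+s,\hat p+s+n^{-1/2}]$ for the second. ∎

We also use Lévy's extension of the Borel–Cantelli lemmas [14]. For adapted events, almost surely, either the number that occur and the sum of their conditional probabilities are both finite, or both diverge with ratio tending to one.

### A.2 Proof of Theorem 1

**Instance.** Use types $P_0,P_1,Q_0,Q_3$ with groups and slots $1,\dots,4$. In any further slot, give $P_p$ value $2p$ and $Q_q$ value $2q$. For $j=5,\dots,C$, redefine $m_j=j$ and add a group of one type, with main slot $1$ and values $j+2\Delta\mathbf 1\{a=1\}$. Give every group a positive even size.

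Choose $\sigma$ so that all probabilities lie in $[\frac38,\frac58]$ and the factor $1+O(\sigma^2Y^2)$ in (1) lies in $[\frac12,2]$. Choose $\Delta\le1/200$ with $1/(2\cdot10^5\Delta^2)\ge d+2$. Fix any instance with this assignment of types and with values within $\Delta/4$ of the design. Such instances have positive prior probability. In each group, the side slots trail the main slot in average value by between $\Delta/2$ and $5\Delta/2$.

**The frozen process.** Run Algorithm 1 from the group labeling, but discard every label draw. The arriving user is independent of $V$, so the rewards of each group in each slot are i.i.d. with the group's average mean. The following claims hold almost surely.

Every group tries every slot infinitely often. Otherwise, that slot's Beta law is eventually fixed and gives positive mass to $(0.9,1)$. Each competing law is eventually fixed or concentrates below $0.9$. The slot is then chosen with probability bounded below, contradicting Lévy's lemma.

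Consequently all posteriors concentrate at the group means. Each user receives $(1+o(1))t/N$ calls, all but $o(t)$ of them in the main slot.

Next, every group–slot count is eventually at least $\Lambda\log t$, where $\Lambda=1/(1000\sigma^2\Delta^2)$. Suppose a count is smaller at a large time $t$. In each round in $[t/2,t]$, Lemma 2 with $s=5\sigma\Delta$ shows that this slot's draw exceeds the group's best mean by $\sigma\Delta$ with probability at least $K^{-1}t^{-1/2}$. Independently, the other draws lie below that threshold with probability at least $1/2$. Lévy's lemma then makes the count $\Omega(\sqrt t)$, a contradiction.

By Lemma 2, a sweep therefore draws all values within $1/20$ of their empirical means, except with probability $O(t^{-d-2})$. Given such a draw, a user's own label costs at most $(0.01+o(1))t/N$, and every other label costs at least $(0.81-o(1))t/N$. The errors $e_a$ are $o(t)$, so by (1) a different label is drawn with probability $e^{-\Omega(t)}$. These bounds remain summable after multiplication by $k_t$. Hence only finitely many discarded draws differ from the group labeling.

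**Transfer.** There is thus a finite history from which, with positive probability, no later draw differs. By Lemma 1, Algorithm 1 reaches that history and the group labeling with positive probability. It can then be coupled to agree with the frozen process forever, with positive probability.

On that event, a $P_0$ host of group 1 is almost always called in slot 1, losing at least $2\sigma$ per call against slot 3. Fatou's lemma, applied over the prior and the run, completes the proof. ∎

### A.3 Proof of Theorem 2

Labels are read modulo 7. Define $r_j$ by $I_j(r_j)=O_{j+1}(r_j)$, and let $J_j$ be the closed interval between $r_{j-1}$ and $r_j$. We say that $r$ is *short of* $r_j$ if it lies on the same side as $r_{j-1}$, and *past* $r_j$ otherwise.

**Lemma 3.** *For large $x$ there are $\eta\in(0,\frac1{10})$ and $\gamma>0$ such that, for each $j$ and each $r$ within $\eta$ of $J_j$:*

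1. *$O_i(r)\ge I_j(r)+\gamma$ for $i\notin\{j,j+1\}$.*
2. *$O_{j+1}(r)\ge I_j(r)+\gamma$ if $r$ is at least $\eta/4$ short of $r_j$.*
3. *$O_{j+1}(r)\le I_j(r)-\gamma$ if $r$ is at least $\eta/4$ past $r_j$.*

*Proof.* For $1\le j<i\le6$, the affine function $O_i-I_j$ is decreasing. As $x\to\infty$, its zero tends to $2g_i^2/(m_i-m_j)$. The ratios $g_i^2/(m_i-m_j)$ are:

| | $i=2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|
| $j=1$ | 1 | 4/3 | 9/4 | 49/8 | 64/9 |
| $j=2$ | | 2 | 3 | 7 | 8 |
| $j=3$ | | | 9 | 49/5 | 32/3 |
| $j=4$ | | | | 49/4 | 64/5 |
| $j=5$ | | | | | 64 |

Solving also for $r_0$ and $r_6$ gives
$$(r_0,\dots,r_5)\to(1,\,2,\,4,\,18,\,24.5,\,128),\qquad r_6\sim x/2.\tag{2}$$

We check that $O_i>I_j$ on $J_j$ whenever $i\notin\{j,j+1\}$.

- If $j\ge1$ and $i>j+1$, this holds because the first entry of each row is strictly smallest.
- If $1\le i<j$, then $O_i$ has the larger intercept and the larger slope.
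- If $i=0$ and $1\le j\le5$, then $O_0-I_j\sim x^2$ on $J_j$.
- If $j=0$, then $O_i-I_0$ is increasing. At $r_0$ it equals $O_i-O_1=2x(2g_i^2-m_i+o(1))>0$.

Finally, $O_{j+1}-I_j$ is affine, positive short of $r_j$ and negative past it. Continuity gives $\eta$, and then $\gamma$. ∎

**Constants.** Fix a large $x$, take $\eta,\gamma$ from Lemma 3, and put $\rho=x^{-8}$. All designed values lie in $[-x,x]$. Next fix $\Delta$ and $\sigma$ sufficiently small in terms of these constants.

Then take $N$ large, $\xi$ small and $t_0$ large, in that order. Below, $o(1)$ denotes a quantity that these last three choices make as small as needed, uniformly over $t\ge t_0$. Only $t_0$ will depend on $A$.

Give groups $1,\dots,6$ exactly $2\lfloor N/14\rfloor$ hosts each. All remaining users except the traveller are hosts of group 0. Every group size $H_j$ is at least $N/8$. Fix an instance with this assignment of types and with probabilities within $\xi$ of the design. Such instances have positive prior probability.

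After $t$ rounds, write $\tau=t/N$ and let $n_{ja}$ count the calls to hosts of group $j$ in slot $a$. The *center* of the pair $(j,a)$ is
$$\frac{n_{ja}h_{ja}+v_aX_a}{n_{ja}+v_a}$$
if the traveller has label $j$, and $h_{ja}$ otherwise. For a side slot $a$ of group $j$, put
$$b_{ja}=\frac{X_a-h_{jj}}{h_{jj}-h_{ja}}>0.$$
With the traveller present, this center decreases in $n_{ja}/v_a$ and equals $h_{jj}$ when $n_{ja}=b_{ja}v_a$. The numbers $b_{ja}$ depend only on $x$ and $\Delta$, and $b_{ja}\ge1/(2\Delta)$ when $j,a\ge1$.

**Initial history.** Take $t_0$ divisible by $N$, and give every user $t_0/N$ calls.

- Split the traveller's calls, up to rounding, so that $r=r_0$ and $v_1=\dots=v_6$. Each $v_a$ is then at least $t_0/(13N)$.
- Give each host of group $j$ exactly $\lfloor b_{ja}v_a/H_j\rfloor$ calls in each side slot $a$, and the rest in slot $j$.
- Let each user's number of answers in each slot be an integer nearest to its designed expectation.

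Label the hosts by their groups and the traveller by 1. By Lemma 1, this state is reached with probability bounded below. Condition on reaching it.

**Good events.** After a round's sweeps, each user $u$ has a *planned* slot $\arg\max_aV_{c(u),a}$. Let $w_{ua}$ be $N$ times $u$'s initial count in slot $a$, plus the number of later rounds in which $u$'s planned slot is $a$. Consider the following events, required for all $t\ge t_0$.

- **(G1)** Each user's count in each slot is within $\xi t$ of $w_{ua}/N$. The number of answers is within $2\xi t$ of that count times the designed probability.
- **(G2)** In every sweep of round $t+1$, each Beta draw based on at least $\xi t$ observations with mean in $[\frac14,\frac34]$ is within $\xi$ of that mean. Also, no user draws a label whose log-likelihood is at least $\xi t$ below that of another label.

By Azuma's inequality, (G1) fails at time $t$ with probability $O(Ne^{-\xi^2t/8})$. By Lemma 2, one sweep violates (G2) with probability at most $49Ke^{-2\xi^3t}+7Ne^{-\xi t}$.

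Set $\kappa=\xi^3$. For large $t_0$, a union bound over all rounds and sweeps shows that both events hold with probability at least $1/2$. The rest of the argument is deterministic on these events.

**Invariants.** A *stay* is a maximal period in which the traveller keeps one label. We prove the following by induction over sweeps and calls.

- **(I1)** Every host keeps its label.
- **(I2)** The traveller's labels follow the cycle $1,\dots,6,0$. A stay at $j$ begins with $|r-r_{j-1}|\le\eta/2$. During it, $r$ is within $\eta$ of $J_j$ and at most $\eta/2$ past $r_j$.
- **(I3)** Each $v_a\ge\rho\tau$, and each side slot satisfies $\rho^2b_{ja}\tau\le n_{ja}\le(1+\Delta)b_{ja}v_a$.

They hold initially. Assume they have held so far.

*Step 1: Almost all rounds use the main slots.* The hosts of a group share the same $w_{ua}$. For a side slot, (G1) and (I3) give
$$w_{ua}\le8(n_{ja}+N\xi t)=o(t),$$
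since $v_a\le2t/N$. Thus all but $o(t)$ rounds since $t_0$ are *quiet*, meaning that every group plans its main slot.

Each host therefore has $(1+o(1))\tau$ calls, all but $o(\tau)$ in its main slot. The traveller shares the plan of its current group. So, if it has label $j$ throughout $(s,t]$,
$$v_a(t)-v_a(s)=\mathbf 1\{a=j\}\,(t-s)/N+o(\tau).\tag{3}$$

*Step 2: Draws follow the centers.* Every $n_{ja}$ is at least a constant times $t/N$, with the constant depending only on $x$ and $\Delta$. Since $\xi$ is chosen after $N$, (G1) and (G2) put every drawn value within $o(1)$ of its center. Moreover, $n_{jj}\ge t/9$, so each main-slot center is $h_{jj}+o(1)$.

*Step 3: Hosts do not move.* A host's own label costs $o(\tau)$. For distinct $i,j\ge1$, (I3) shows that the traveller shifts the center of $(i,j)$ by at most
$$xv_j/n_{ij}\le4x\Delta/\rho^2\le1/4.$$
The center of $(0,j)$ is at least $10$, and the center of $(j,0)$ is at most $10$.

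Hence, in each host's main slot, every other group's center is at least $1/2$ away from the host's value. Each other label therefore costs at least $\tau/5$. By (1), the log-likelihood gap exceeds $\xi t$, so (G2) preserves (I1).

*Step 4: The traveller replenishes the side slots.* Without the traveller, each side center of group $j$ is at least $\Delta$ below $h_{jj}$. With the traveller, if $n_{ja}>(1+\Delta/2)b_{ja}v_a$, that center is below $h_{jj}$ by a positive amount depending only on $x,\Delta$. In either case, Step 2 shows that the slot is not planned. This preserves the upper bound in (I3).

Likewise, if the traveller is present and $n_{ja}<(1-\Delta)b_{ja}v_a$, then slot $a$ beats the main slot and the round is not quiet.

Choose $\varepsilon=o(1)$ so that fewer than $\varepsilon t-1$ rounds since $t_0$ are non-quiet. Call the current stay *mature* if it contains the last $\varepsilon t$ rounds. One of those rounds is quiet, and since then $v_a$ has grown by $o(\tau)=o(v_a)$. During a mature stay at $j$, therefore,
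$$n_{ja}\ge(1-2\Delta)b_{ja}v_a\qquad(a\ne j).\tag{4}$$

*Step 5: The traveller follows the cycle.* Let its label be $j$. By (I3), each side center of group $j$ lies between $m_j-O(x\Delta)$ and $X_a$. During a mature stay, (4) puts it within $O(x\Delta)$ of $m_j$.

Divide the traveller's costs by $v_0$. Up to an error $O(x^3\Delta)+o(1)$, its own label costs at most $I_j(r)$, with equality during a mature stay. Every other label $i$ costs $O_i(r)$. The factor in (1) adds an error $O(\sigma^2x^5)$. Our choices make the total error in each cost less than $\gamma/4$.

Since $v_0\ge\rho\tau$, each gap in Lemma 3 gives a log-likelihood gap above $\xi t$. By (G2), the traveller can move only to $j+1$, and cannot move while $r$ is at least $\eta/4$ short of $r_j$. It must move if the stay is mature and $r$ is at least $\eta/4$ past $r_j$.

By (3) and (I3), $r$ never retreats by more than $o(1)$ during a stay, and it changes by $o(1)$ over $o(t)$ rounds. By (2), each $J_j$ has length at least $0.9$. So $r$ cannot leave the permitted interval at the entry end, and the stay is mature before $r$ comes within $\eta$ of $r_j$. One call changes $r$ by $o(1)$, so $r$ cannot get more than $\eta/2$ past $r_j$. This preserves (I2).

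*Step 6: Visits are frequent enough.* Put $v'=v_1+\dots+v_6$. By (G1),
$$(1+o(1))\tau=v_0(1+r)=v'(1+1/r).$$
By (3), $v_0$ changes by a factor $1+o(1)$ during a stay at $j\ge1$. The same holds for $v'$ during a stay at $0$. By (2) and (I2), every stay therefore multiplies the elapsed time by at most $x$, and every completed stay multiplies it by at least $5/4$.

If group $j$ has had a completed stay, its latest one ended at some time $s\ge t/x^7$. That stay lasted at least $s/5$ rounds and was mature at its end. By (3), (4) and (I3) at time $s$,
$$v_j\ge\frac{s}{6N}\ge2\rho\tau,\qquad n_{ja}\ge\frac{\rho\,b_{ja}s}{2N}\ge2\rho^2b_{ja}\tau.$$
If group $j$ has had no completed stay, then $t\le x^7t_0$, and the initial counts give the same final bounds. The factor 2 leaves room for the next call, so (I3) is preserved. This completes the induction.

**Regret.** Group 1 has $\lfloor N/14\rfloor$ hosts of type $P_0$. By Step 1, each receives $(1-o(1))t/N$ calls in slot 1. Each such call loses at least $7\sigma$ against slot 5. The regret is therefore at least $\sigma t/3$ for all $t\ge t_0$.

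Multiplying by the probabilities of the instance set, the initial state and the good events gives $R(T)\ge c_AT$ for $T\ge t_0$. For smaller $T$, note that the first call is independent of the instance and has a fixed positive expected regret. Decreasing $c_A$ completes the proof. ∎
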